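# Sharp rates for set-indexed conditional empirical processes under exponential and stretched exponential strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Nadaraya-Watson estimator of a conditional probability $F(C|x)$, $x\in\mathbf R^d$, over a class of sets whose bracketing entropy is $O(\epsilon^{-\gamma})$, $\gamma>0$. The observations are stationary, with strong mixing coefficients of order $\exp(-aj^b)$, $0<b\le1$. We assume the usual smoothness in $x$, bounded joint densities for pairs of covariates, and a polynomially small bandwidth $h$ with $nh^d\to\infty$. Up to constants and a bias term, we determine the worst-case order of the conditional empirical process over sets of probability at most $\sigma^2$, for every $\sigma^2$ above an explicit level. This order differs from the one for independent data by a logarithmic factor on very small sets, and by an estimation error $n^{-b/\gamma}$ which does not depend on $h$. If $nh^{d+4}\to0$, and under a mild continuity condition, the process converges to a Gaussian bridge in all such models if and only if $\gamma<1$ and $nh^d=o(n^{2b/\gamma})$. This answers a question of Polonik and Yao (2002), who required $b=1$ and $\gamma<1/3$. For regular level sets, faster Bahadur-Kiefer approximations for conditional minimum volume sets follow.

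*Keywords:* Bahadur-Kiefer approximation, Bernstein inequality, bracketing entropy, conditional distribution, maximal correlation, minimum volume set, modulus of continuity, strong mixing.

## 1 Introduction

The accuracy of many set-valued estimators is governed by the size of an empirical process on small sets. In time series prediction the relevant process is a conditional one. Let $\{(X_t,Y_t)\}$ be strictly stationary with values in $\mathbf R^d\times\mathbf R^{d'}$, and let $F(\cdot|x)$ be the law of $Y_t$ given $X_t=x$. For a kernel $K$ and a bandwidth $h=h_n$, put $N=nh^d$ and
$$
\widehat F_n(C|x)=\frac{\sum_{t=1}^n I_{\{Y_t\in C\}}K((X_t-x)/h)}{\sum_{t=1}^nK((X_t-x)/h)},\qquad 
\nu_n(C|x)=\sqrt N\{\widehat F_n(C|x)-F(C|x)\}.
$$
The set $C$ ranges over a class $\mathcal C$, and we write $\mathcal C_\sigma=\{C\in\mathcal C:F(C|x)\le\sigma^2\}$.

Suppose that $\mathcal C$ has bracketing entropy $O(\epsilon^{-\gamma})$ with $\gamma>0$. Under exponential strong mixing and side conditions on $h$ and $\sigma$, Theorem 2.3 of Polonik and Yao (2002) states that
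$$
\sup_{C\in\mathcal C_\sigma}|\nu_n(C|x)|=O_P\Big(\max\big\{\sigma^{1-\gamma},\ \sqrt N\,N^{-1/(1+3\gamma)}\big\}\Big).\tag{1.1}
$$
This gives tightness for $\gamma<1/3$, whereas $\gamma<1$ suffices for independent data. They asked whether the bound 1 can be reached, and how rich $\mathcal C$ may be before the process ceases to behave as under independence.

More is known about unconditional processes. The bracketing theorem of Ossiander (1987) was extended to absolutely regular sequences by Doukhan, Massart and Rio (1995). Under strong mixing, Andrews and Pollard (1994) treated polynomial bracketing numbers. For exponential mixing rates, Ben Hariz (2005) reached $\gamma<1/2$; see also Scholze and Steland (2024). The closest work is Dedecker, Kroll, Merlevède and Wendler (2026). They prove the uniform central limit theorem under exponential strong mixing when Ossiander's integral, with an extra squared logarithm, is finite. This covers $\gamma<1$ in the unconditional case. Their tool is the Bernstein inequality of Merlevède, Peligrad and Rio (2009), which Alvarez and Pinto (2023) applied to local processes under uniform entropy, again with extra logarithms. Invariance principles for conditional processes under other dependence assumptions are given by Poryvai (2005) and by Souddi, Madani and Bouzebda (2021).

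In view of this work, tightness of $\nu_n$ for $\gamma<1$ under exponential mixing is to be expected. We go further in three respects, under the regularity conditions of §2.

First, we replace (1.1) by a bound whose order, including logarithms, cannot be improved uniformly over the model, apart from the bias term. It covers every $\gamma>0$.

Secondly, we allow mixing rates $\exp(-aj^b)$ with any $0<b\le1$. A new error $n^{-b/\gamma}$ then appears. For $h=n^{-\eta}$ with $1/(d+4)<\eta<1/d$, the exact range in which a Gaussian limit is guaranteed turns out to be
$$
\gamma<\min\Big\{1,\ \frac{2b}{1-\eta d}\Big\}.
$$
A smaller bandwidth therefore compensates for slower mixing.

Thirdly, when $d\ge3$, $b\ge2/(d+4)$ and $nh^{d+4}\to0$, the Gaussian limit holds under Ossiander's integral condition itself, with no extra logarithm.

The main results are stated in §2. In §3 we apply them to minimum volume sets. §4 explains the method and its limits, and §5 contains the proofs.

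## 2 The set-indexed conditional empirical process

Let $f$ be the density of $X_t$, and fix $x$ with $f(x)>0$. Let $\alpha(j)$ be the supremum of $|P(AB)-P(A)P(B)|$ over events $A$ determined by the observations up to time 0 and events $B$ determined by those from time $j$ on.

As in Polonik and Yao (2002), $N_I(\epsilon)$ is the least size of a subfamily of $\mathcal C$ which contains, for every $C\in\mathcal C$, sets $C^-\subset C\subset C^+$ with $F(C^+\setminus C^-|x)<\epsilon$. The letter $c$ denotes positive constants which may change from line to line. Probabilities of non-measurable events are outer probabilities. We use the following conditions.

**(A1)** $K$ is a bounded symmetric probability density with $\int\|u\|^2K(u)du<\infty$.

**(A2)** The density $f$ is bounded. The functions $f$ and $F(C|\cdot)$, $C\in\mathcal C$, are twice differentiable on $\mathbf R^d$, and their second derivatives are bounded by one constant.

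**(B1)** The pairs $(X_0,X_j)$, $j\ge1$, have densities bounded by one constant.

**(H)** $N\to\infty$, and for some $\eta>0$ we have $h\le n^{-\eta}$ for large $n$.

**$(M_b)$** $\alpha(j)\le a_1\exp(-a_2j^b)$ for $j\geq 1$, where $a_1,a_2>0$ and $0<b\le1$.

**$(R_\gamma)$** $\log N_I(\epsilon)\le A\epsilon^{-\gamma}$ for $0<\epsilon\le1$, where $A,\gamma>0$.

To describe the rate, put
$$
L=(\log n)^{1/b},\qquad v(u)=u+L\min(u,h^d),\qquad \psi(u)=\sqrt{v(u)\,u^{-\gamma}}.
$$
The function $\psi(u)/u$ decreases from $\infty$ to 0. Let $\delta_n^0$ be the point at which it equals $\sqrt N$. Then
$$
\delta_n^0\asymp N^{-1/(1+\gamma)}+\min\big\{(L/N)^{1/(1+\gamma)},\,(L/n)^{1/(2+\gamma)}\big\}.
$$
Define
$$
\delta_n=\max(\delta_n^0,\,n^{-b/\gamma}),\qquad 
\Lambda_n(s)=\sqrt N\,\delta_n+\int_{\delta_n}^{\max(s,\delta_n)}\frac{\psi(u)}u\,du .\tag{2.1}
$$

**Theorem 2.1 (Upper bound).** *Suppose that* (A1), (A2), (B1), (H), $(M_b)$ *and* $(R_\gamma)$ *hold. Then for all $n\ge n_0$, $0<\sigma\le1$ and $M>0$,*
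$$
P\Big(\sup_{C\in\mathcal C_\sigma}|\nu_n(C|x)|>M\{\Lambda_n(\sigma^2)+\sqrt Nh^2\}\Big)\le\frac cM+\frac cN .
$$
*Here $c$ and $n_0$ depend only on $d$, $K$, $f(x)$, the bandwidth sequence and the constants in the conditions.*

The term $\sqrt Nh^2$ is the usual bias. The next theorem shows that $\Lambda_n$ cannot be reduced.

**Theorem 2.2 (Lower bound).** *Let $0<b\le1$ and $\gamma>0$, and let $K$ and $h$ satisfy* (A1) *and* (H). *There are a law of $(X_t,Y_t)$ with $d'=1$ and a class $\mathcal C$, satisfying* (A2) *and* $(R_\gamma)$, *and a constant $c>0$ with the following property. For all large $n$ and every $\sigma^2\in[\delta_n,1]$, some stationary process with this marginal law satisfies*
$$
P\Big(\sup_{C\in\mathcal C_\sigma}|\nu_n(C|x)|\ge c\,\Lambda_n(\sigma^2)\Big)\ge\frac12 .
$$
*These processes satisfy* (B1) *and* $(M_b)$ *with constants which do not depend on $n$ or $\sigma$.*

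By the $F(\cdot|x)$-bridge we mean a tight centred Gaussian element of $\ell^\infty(\mathcal C)$ with covariance $\{F(C\cap D|x)-F(C|x)F(D|x)\}\int K^2/f(x)$. Weak convergence is understood as in van der Vaart and Wellner (1996).

**Theorem 2.3 (Weak convergence).** *Suppose that* (A1), (A2), (B1), (H) *and* $(M_b)$ *hold, that $nh^{d+4}\to0$, and that $F(C\cap D|\cdot)$ is continuous at $x$ for all $C,D\in\mathcal C$. Then $\nu_n(\cdot|x)$ converges weakly to the $F(\cdot|x)$-bridge in each of the following cases:*

(i) $(R_\gamma)$ *holds with $\gamma<1$, and $N=o(n^{2b/\gamma})$;*

(ii) $\int_0^1\sqrt{u^{-1}\log N_I(u)}\,du<\infty$, $N=o(n^{2b})$ *and* $nh^{3d}L^2\to0$.

*Conversely, let $K$ and $h$ be as above, and suppose that $\gamma\ge1$ or that $Nn^{-2b/\gamma}\not\to0$. Then there are a class and a process, neither depending on $n$, which satisfy $(R_\gamma)$ and the assumptions of the first sentence, and for which this convergence fails.*

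**Remark 2.4** (a) Let $\gamma<1$ and $\sigma^2\ge\delta_n$. Integrating $\psi(u)/u$ over $(0,\sigma^2)$ gives
$$
\Lambda_n(\sigma^2)\le c\big\{\sigma^{1-\gamma}+\sqrt L\,\min(\sigma^2,h^d)^{(1-\gamma)/2}+\sqrt N\,n^{-b/\gamma}\big\}.\tag{2.2}
$$

(b) If $\delta_n\ge Lh^d$, then $\delta_n\asymp\max(N^{-1/(1+\gamma)},n^{-b/\gamma})$, and for $\sigma^2\ge\delta_n$,
$$
\Lambda_n(\sigma^2)\asymp\sqrt N\,\delta_n+
\begin{cases}\sigma^{1-\gamma}&\text{if }\gamma<1,\\ \log(\sigma^2/\delta_n)&\text{if }\gamma=1,\\ 0&\text{if }\gamma>1.\end{cases}
$$
If also $b\ge\gamma/(1+\gamma)$, this is the classical order for $N$ independent observations (cf. Alexander 1984; Birgé and Massart 1993). For $d\ge3$ we have $Lh^d=o(h^2)$, so the effect of $L$ is always absorbed by the bias term. In general it is real. For example, if $b=1$, $\gamma>1$ and $\delta_n\le h^d$, then $\Lambda_n(\sigma^2)\asymp\sqrt N(N^{-1}\log n)^{1/(1+\gamma)}$.

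(c) For $b=1$ we always have $\delta_n=N^{-1/(1+\gamma)+o(1)}$. Thus $3\gamma$ in (1.1) is replaced by $\gamma$. For $\gamma<1$, the term $\sigma^{1-\gamma}$ of (1.1) is retained when $\sigma^2\ge h^d(\log n)^{1/(1-\gamma)}$. For smaller $\sigma$, the rate $\Lambda_n$ may exceed that term by a logarithmic factor. By Theorem 2.2, no bound which is uniform over the model can avoid this.

(d) The condition $nh^{d+4}\to0$ implies $N=o(n^{4/(d+4)})$. Hence (i) covers every $\gamma<1$ as soon as $b\ge2/(d+4)$. If also $d\ge3$, both bandwidth conditions in (ii) hold automatically. The convex subsets of a square, under a bounded conditional density, have $\gamma=1/2$ (Dudley 1984). They are covered by (i), whereas (1.1) does not give tightness for them.

## 3 Bahadur-Kiefer-type approximations

Fix $\theta\in(0,1)$. An empirical minimum volume set $\widehat{\mathrm M}$ minimizes the Lebesgue measure $\mathrm{Leb}(C)$ over all $C\in\mathcal C$ with $\widehat F_n(C|x)\ge\theta$. We assume that it exists, and write $d_F(C,D)=F(C\Delta D|x)$. The following condition says that its target is a regular level set.

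**(V)** $F(\cdot|x)$ has a bounded density $g$. For $\theta'$ near $\theta$ there are levels $\lambda_{\theta'}>0$ such that $\Gamma_{\theta'}=\{g\ge\lambda_{\theta'}\}$ belongs to $\mathcal C$, $F(\Gamma_{\theta'}|x)=\theta'$, and $|\lambda_{\theta'}-\lambda_\theta|\le c|\theta'-\theta|$. Further, $\mathrm{Leb}\{|g-\lambda_\theta|\le u\}=O(u)$ as $u\downarrow0$, and (A2) also holds for the sets $C\cap\Gamma_\theta$, $C\in\mathcal C$.

**Theorem 3.1.** *Suppose that* (V) *and the conditions of Theorem 2.1 hold. Let $r_n\to0$ be positive numbers with $N^{-1/2}\Lambda_n(r_n)+h^2=O(r_n^2)$. Then $d_F(\widehat{\mathrm M},\Gamma_\theta)=O_P(r_n)$, and*
$$
R_n:=(\widehat F_n-F)(\Gamma_\theta|x)+\lambda_\theta\{\mathrm{Leb}(\widehat{\mathrm M})-\mathrm{Leb}(\Gamma_\theta)\}=O_P(r_n^2).
$$

**Corollary 3.2.** *Suppose that* (V) *and the conditions of Theorem 2.1 hold with $d\ge2$, $\gamma<1$, $b\ge2\gamma/(d+3+\gamma)$ and $h\asymp n^{-1/(d+3+\gamma)}$. Then*
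$$
d_F(\widehat{\mathrm M},\Gamma_\theta)=O_P\big(n^{-1/(d+3+\gamma)}\big),\qquad R_n=O_P\big(n^{-2/(d+3+\gamma)}\big).
$$

**Remark 3.3** For $b=1$, and under similar but not identical regularity conditions, Corollary 3.2 of Polonik and Yao (2002) gives this rate for $R_n$ when $\gamma<1/5$, with the loss of an arbitrarily small power of $n$. For $\gamma>1/5$ it gives the slower rate $n^{-2/(d+2+6\gamma)}$. At $\gamma=1/2$, the exponent improves from $2/(d+5)$ to $4/(2d+7)$.

## 4 Discussion

For $b<1$, the Bernstein inequality of Merlevède, Peligrad and Rio (2011) contains a tail term of the form $\exp(-cy^b)$. Tightness requires control of about $\exp(N^{\gamma/2})$ sets at $y\approx\sqrt N$, so a direct union bound stops at $\gamma=b$. That tail term reflects long runs of visits to a single set. However, a run of visits to a small bracket is also a run of visits to every larger bracket containing it, and there are far fewer of those. Our proof controls runs in coarse brackets first, and uses this information to obtain a better inequality at the next level.

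Two effects survive, and they give the lower bounds. Condition (B1) permits a fraction $h^d$ of the local observations to arrive in clusters of size $L$. This explains the function $v$. Also, among $\exp(cn^b)$ independent binary features of $Y_t$, one may remain constant throughout the sample. Condition $(R_\gamma)$ permits that many features on a set of probability $n^{-b/\gamma}$. In this second example the covariates are independent, and even the maximal correlations decay at the rate in $(M_b)$.

The proof of Theorem 2.1 uses (B1) only through the second bound in (5.1) below. If that bound holds with $h^\kappa$ in place of $h^d$ for some $0<\kappa\le d$, the theorem holds with the same replacement in $v$. This is useful when $X_t$ consists of several lagged values, since then $(X_0,X_1)$ has no density.

We have not treated polynomial mixing rates, nor the case $\gamma=0$ of polynomial bracketing numbers. Theorem 2.2 concerns the worst case, and particular classes may behave better. We do not claim that the rates in §3 are optimal.

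## 5 Appendix: Proofs

Throughout, $n$ is large. Put $\tau=\log n$ and
$$
\xi_t=\frac{K((X_t-x)/h)}{\|K\|_\infty},\quad p=E\xi_0,\quad Q(D)=\frac{E\,\xi_0I_D(Y_0)}p,\quad S(D)=\sum_{t=1}^n\{\xi_tI_D(Y_t)-pQ(D)\}.
$$
Bounded functions on $\mathbf R^d$ with bounded second derivatives have bounded first derivatives. A change of variables and Taylor's formula therefore give
$$
p\asymp h^d,\qquad E\xi_0\xi_j\le c\,p\,h^d\ \ (j\ge1),\qquad \sup_{C\in\mathcal C}|Q(C)-F(C|x)|\le c_0h^2.\tag{5.1}
$$
By $(M_b)$ we can choose an integer $\ell\asymp L$ such that
$$
\alpha(j\ell)\le\exp(-4\tau j^b),\qquad j\ge1.\tag{5.2}
$$
For $|\phi|\le1$, use (5.1) at lags up to $\ell$ and the mixing covariance inequality at larger lags. This yields
$$
\sum_{j\ge1}|\mathrm{Cov}(\xi_0\phi(Y_0),\xi_j\phi(Y_j))|\le c\ell ph^d+c\ell n^{-4}=o(p).\tag{5.3}
$$
In particular $\mathrm{Var}\,S(D)\le cN$ for every $D$. The event $\Omega_n=\{\sum_t\xi_t\ge np/2\}$ thus has probability at least $1-c/N$. We also have
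$$
\widehat F_n(D|x)-Q(D)=\frac{S(D)-Q(D)S(\mathbf R^{d'})}{\sum_t\xi_t}.\tag{5.4}
$$

The first lemma is a Bernstein inequality on an event which excludes long runs. Its Cantor-type blocking comes from Merlevède, Peligrad and Rio (2009, 2011). We average over shifts of the Cantor set, in the spirit of the fractional covers of Janson (2004). The replacement by independent copies is a weak form of the coupling in Rio (2017, Chapter 5).

**Lemma 5.1** *Let $U_1,\dots,U_n$ be centred, with $|U_i|\le m$ and $\sum_iEU_i^2\le w$, where $m,w>0$. Suppose that for all $i$ and all $j\ge1$, the strong mixing coefficient between $\sigma(U_l:l\le i)$ and $\sigma(U_l:l>i+j)$ is at most $\exp(-4\tau j^b)$. Given $T_1,\dots,T_J>0$, let $G$ be the event that $\sum_{i\in I}U_i^+\le T_j$ for each $j\le J$ and each interval $I$ of at most $2^j$ indices. If*
$$
\beta\ge\max\Big\{m,\ \frac8\tau\sum_{j=1}^J2^{-jb}T_j\Big\},\tag{5.5}
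$$
*then for all $z\ge1$,*
$$
P\Big(\Big\{\sum_iU_i>9\sqrt{wz}+5\beta z\Big\}\cap G\Big)\le4e^{-z}+8n^2\exp(-\tau2^{Jb}/2).
$$

**Proof of Lemma 5.1:** Set $U_i=0$ for $i\notin[1,n]$. Let $\varrho_j=2^{-jb}T_j/(\beta\tau)$, so that $\sum_j\varrho_j\le1/8$. Define the gaps $g_j=\lceil2^j\varrho_j^{1/b}\rceil$ for $j<J$, and $g_J=\lceil2^{J-3}\rceil$. Since $b\le1$,
$$
g_1=1,\qquad\sum_{j\le J}(g_j-1)2^{-j}\le\tfrac14,\qquad T_j/\beta\le\tau g_j^b\quad(j<J).
$$
Let $\mathcal N=\{i\in\mathbf Z: i\bmod2^j\ge g_j\text{ for }1\le j\le J\}$. The condition for $j=1$ removes the even integers. Each later condition removes at most $g_j-1$ further residues modulo $2^j$. So $\mathcal N$ has period $2^J$ and density $\pi\ge1/4$.

Put $S_\omega=\sum_{i\in\mathcal N}U_{i+\omega}$. Then $\sum_iU_i=\pi^{-1}2^{-J}\sum_{\omega=0}^{2^J-1}S_\omega$. By convexity, for $y>0$,
$$
\Big(\sum_iU_i-4y\Big)^+\le4\cdot2^{-J}\sum_\omega(S_\omega-y)^+.\tag{5.6}
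$$
We bound $E(S_\omega-y)^+I_G$ for $\omega=0$. The other shifts are treated identically.

Call $[i2^j,(i+1)2^j)\cap\mathbf Z$ an interval of level $j$. Put $V_{\{i\}}=U_iI_{\mathcal N}(i)$. For an interval $I$ of level $j\in[1,J]$ with halves $I'<I''$, put
$$
V_I=\min(V_{I'}+V_{I''},\,T_j).
$$
Then $V_I$ is a function of the $U_i$ with $i\in I\cap\mathcal N$, and $|V_I|\le mn$. On $G$ no truncation occurs, so $V_I=\sum_{i\in I\cap\mathcal N}U_i$.

Let $0<\lambda\le1/\beta$. An interval $I$ of level 1 contains at most one point of $\mathcal N$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ therefore gives $Ee^{\lambda V_I}\le\exp(\lambda^2\sum_{i\in I}EU_i^2)$.

If the halves of $I$ have level $j\in[1,J-1]$, at least $g_j$ indices separate $I'$ from $I''\cap\mathcal N$. The covariance of two nonnegative variables is at most their mixing coefficient times the product of their suprema. Hence
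$$
Ee^{\lambda V_I}\le Ee^{\lambda V_{I'}}Ee^{\lambda V_{I''}}+e^{2\lambda T_j-4\tau g_j^b}\le Ee^{\lambda V_{I'}}Ee^{\lambda V_{I''}}+n^{-2}.
$$
The error term is needed only when both halves meet $[1,n]$, and this happens for fewer than $n$ intervals in all. Let $V_1,\dots,V_r$, $r\le n$, be the variables of the level-$J$ intervals which meet $[1,n]$, in time order. Since $a+n^{-2}\le a(1+n^{-2})$ for $a\ge1$, induction on the level gives
$$
\prod_{i\le r}Ee^{\lambda V_i}\le(1+n^{-2})^ne^{\lambda^2w}\le e^{1+\lambda^2w}.\tag{5.7}
$$

Now replace $V_r,V_{r-1},\dots,V_1$, in this order, by independent copies $V_i^*$. For $|V|\le mn$ and real $a$,
$$
(a+V-y)^+=(a-mn-y)^++\int_{-mn}^{mn}I_{\{a+u>y\}}I_{\{V>u\}}\,du.
$$
Condition on the copies already inserted. The identity shows that one replacement changes $E(\sum V_i-y)^+$ by at most $2mn\exp(-4\tau g_J^b)$. Moreover $4g_J^b\ge2^{Jb}/2$. From (5.7) and $u^+\le e^{\lambda u}/(e\lambda)$ we get $E(\sum V_i^*-y)^+\le\lambda^{-1}e^{-\lambda y+\lambda^2w}$. With (5.6), this gives
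$$
E\Big(\sum_iU_i-4y\Big)^+I_G\le4\lambda^{-1}e^{-\lambda y+\lambda^2w}+8mn^2\exp(-\tau2^{Jb}/2).
$$
Take $\lambda=\min(1/\beta,\sqrt{z/w})$ and $y=\lambda w+z/\lambda$. Then $4y+1/\lambda\le9\sqrt{wz}+5\beta z$ and $\lambda m\le1$. Markov's inequality completes the proof. ∎

Let $\mathcal C^*$ consist of the members of $\mathcal C$ and their differences $C\setminus C'$. Put
$$
H(u)=1+2\log N_I(u/4),\qquad H_k=\sum_{i=0}^kH(2^{-i}).
$$
Brackets for $C$ and $C'$ give the bracket $[C^-\setminus C'^+,\,C^+\setminus C'^-]$ for $C\setminus C'$. By (5.1), for $8c_0h^2\le u\le1$ the class $\mathcal C^*$ is therefore covered by at most $e^{H(u)}$ brackets of $Q$-size at most $u$. Under $(R_\gamma)$ we have $k+1\le H_k\le A_12^{k\gamma}$ for a constant $A_1$.

**Lemma 5.2** *Assume the conditions of Theorem 2.1. Let $\max(n^{-b/\gamma},8c_0h^2)\le\delta\le s\le1$, and let $k_0\le k_1$ be the largest integers with $2^{-k_0}\ge s$ and $2^{-k_1}\ge\delta$. Let $M\ge1$. On $\Omega_n$, outside an event of probability at most $c/M+c/n$,*
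$$
\sup_{D\in\mathcal C^*,\,Q(D)\le s}N|\widehat F_n(D|x)-Q(D)|\le cM\Big[N\delta+\sum_{k=k_0}^{k_1}\Big\{\sqrt{Nv(2^{-k})H_k}+\frac{v(\delta)}\delta H_k\Big\}\Big].
$$

**Proof of Lemma 5.2:** By Chebyshev's inequality, $s|S(\mathbf R^{d'})|\le Ms\sqrt N$ outside an event of probability $c/M^2$. This is covered by the term $k=k_0$. In view of (5.4), it suffices to prove the bound for $\sup|S(D)|$. Note that $k_1\le c\tau$.

*Step 1: blocks and truncation.* Divide $\{1,\dots,n\}$ into consecutive blocks of length $\ell$, the last possibly shorter. Put $q=\ell p$, and let $W_i$ be the sum of the $\xi_t$ over block $i$. Let $m=c_*v(\delta)/\delta$, where the constant $c_*\ge2$ satisfies $c_*L\ge\ell$. Define
$$
Z_i(D)=I_{\{W_i\le m\}}\sum_{t\in\text{block }i}\xi_tI_D(Y_t),\qquad\widetilde S(D)=\sum_i\{Z_i(D)-EZ_i(D)\},
$$
with $Z_i=0$ beyond the last block. Then $|S(D)-\widetilde S(D)|\le W^*+EW^*$ for all $D$, where $W^*=\sum_iW_iI_{\{W_i>m\}}$.

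If $\delta\le h^d$, then $m\ge\ell$ and $W^*=0$. Otherwise $m\ge Lh^d/\delta$. On $\{W_i>m\}$, the sum of $\xi_t\xi_{t'}$ over $t\ne t'$ in block $i$ is at least $W_i^2-W_i\ge mW_i/2$. So (5.1) gives $EW^*\le cNLh^d/m\le cN\delta$. By Markov's inequality, we may replace $S$ by $\widetilde S$.

Clearly $0\le Z_i(D)\le m$ and $EZ_i(D)\le qQ(D)$. For $t\ne t'$ we have $E\xi_tI_D(Y_t)\xi_{t'}\le cp\min\{Q(D),h^d\}$. Hence
$$
\sum_iEZ_i(D)^2\le cNv(Q(D)).\tag{5.8}
$$

*Step 2: nested brackets.* We nest the brackets in the usual way (cf. Ossiander 1987). For each $D$ under consideration and $0\le k\le k_1$, choose a bracket $[D_k^-,D_k^+]$ from the above cover of size $2^{-k}$. Put
$$
D_k=\bigcup_{k_0<i\le k}D_i^-,\qquad\Delta_k(D)=\Big(\bigcap_{i\le k}D_i^+\Big)\setminus D_k,
$$
so that $D_k=\emptyset$ for $k\le k_0$. The sets $\Delta_k(D)$ decrease in $k$ and contain $D\setminus D_k$. They satisfy $Q(\Delta_k(D))\le2^{1-k}$; for $k\le k_0$ this follows from $Q(D)\le s\le2^{-k}$. The link $D_k\setminus D_{k-1}$ lies in $\Delta_{k-1}(D)$.

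Let $\mathcal D_k$ be the family of all $\Delta_k(D)$. It has at most $e^{H_k}$ members, and there are at most $e^{H_k}$ links of level $k$.

*Step 3: an inequality at each level.* Call $k$ *low* if $2^{k\gamma}\le\tau$, and *high* otherwise. Put
$$
z_k=\max(2^{k\gamma},\tau),\qquad c_1=A_1+8,\qquad\zeta=\max(0,\ \gamma/b-\gamma-1).
$$
Let $\beta_k=m$ for low $k$ and $\beta_k=c_2(m+p2^{k\zeta})$ for high $k$. The constant $c_2\ge1$ is chosen below. Let $E_k$ be the event that
$$
\sum_{i\in I}Z_i(\Delta)\le4q|I|2^{-k}+26c_1z_k\beta_k\quad\text{for all }\Delta\in\mathcal D_k\text{ and all intervals }I,
$$
and put $E^k=\bigcap_{k'<k}E_{k'}$.

Fix $k\le k_1$, an interval $I$ and a set $B$. If $k$ is high, assume that $B$ lies in a member of $\mathcal D_{k-1}$. Let $U_i=\pm\{Z_i(B)-EZ_i(B)\}I_{\{i\in I\}}$, with one sign for all $i$, and let $w\ge\sum_iEU_i^2$. We claim that for $z\ge1$,
$$
P\Big(\Big\{\sum_iU_i>9\sqrt{wz}+5\beta_kz\Big\}\cap E^k\Big)\le4e^{-z}+8n^2e^{-c_1z_k}.\tag{5.9}
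$$

We apply Lemma 5.1, whose mixing assumption follows from (5.2). Let $J$ be the least positive integer with $\tau2^{Jb}\ge2c_1z_k$. Then $\tau2^{Jb}\le4c_1z_k$ and $J\le c\tau$. It remains to find $T_j$ such that $E^k\subset G$ and (5.5) holds with $\beta=\beta_k$.

If $k$ is low, then $J$ is bounded by a constant, and $T_j=m2^j$ works for large $n$.

Let $k$ be high. Put $\kappa_j=(1000c_1)^{-1}(J-j+1)^{-2}$, and let $k(j)$ be the largest integer with
$$
2^{k(j)\gamma}\le\tau\max(1,\kappa_j2^{jb}).
$$
The right side lies in $[1,z_k)$, so $0\le k(j)<k$. Hence $B$ lies in a member of $\mathcal D_{k(j)}$. Take
$$
T_j=4q2^{j-k(j)}+26c_1z_{k(j)}\beta_{k(j)}.
$$
For the plus sign $U_i^+\le Z_i(B)$, and for the minus sign $U_i^+\le EZ_i(B)\le2q2^{-k(j)}$. In both cases $E^k\subset G$.

If $k(j)$ is low, then $z_{k(j)}\beta_{k(j)}=\tau m$. If it is high, then $z_{k(j)}\beta_{k(j)}\le\tau\kappa_j2^{jb}\beta_k$. By maximality, $2^{-k(j)}\le2(\tau\kappa_j2^{jb})^{-1/\gamma}$. Since $208c_1\sum_j\kappa_j<1/2$, we obtain
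$$
\frac8\tau\sum_{j\le J}2^{-jb}T_j\le cm+\frac{\beta_k}2+c\,q\,\tau^{-1-1/\gamma}\sum_{j\le J}(J-j+1)^{2/\gamma}\,2^{j(1-b-b/\gamma)}.\tag{5.10}
$$
If $\zeta=0$, then $1-b-b/\gamma\le0$. The last term is then at most $cqJ^{1+2/\gamma}$, which tends to 0 by (H). If $\zeta>0$, then $1-b-b/\gamma=b\zeta/\gamma$ and $1+1/\gamma+\zeta/\gamma=1/b$. The last term is then at most
$$
c\,q\,\tau^{-1-1/\gamma}(z_k/\tau)^{\zeta/\gamma}=c\,q\,\tau^{-1/b}2^{k\zeta}\le c\,p\,2^{k\zeta}.
$$
So (5.10) is at most $\beta_k/2+c(m+p2^{k\zeta})$, with $c$ independent of $c_2$. Choosing $c_2\ge2c$ proves (5.9).

*Step 4: the events $E_k$ are likely.* Apply (5.9) with $B=\Delta\in\mathcal D_k$, $z=c_1z_k$ and $w=2mq|I|2^{-k}$. The mean of $\sum_{i\in I}Z_i(\Delta)$ is at most $2q|I|2^{-k}$, and $9\sqrt{wz}\le2q|I|2^{-k}+21mz$. A union bound over $\Delta$ and $I$ gives
$$
P(E^k\setminus E_k)\le n^2e^{A_1z_k}\cdot12n^2e^{-c_1z_k}\le12n^{-4}.
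$$
Thus all the $E_k$ hold outside an event of probability $c/n$.

*Step 5: chaining.* Since $D\setminus D_{k_1}\subset\Delta_{k_1}(D)$ and $2^{-k_1}<2\delta$,
$$
|\widetilde S(D)|\le\sum_{k_0<k\le k_1}|\widetilde S(D_k\setminus D_{k-1})|+|\widetilde S(\Delta_{k_1}(D))|+cN\delta.
$$
For $k_0\le k\le k_1$, apply (5.9) with both signs to the links of level $k$ and to the members of $\mathcal D_k$. Take $z=2MH_k$ and, by (5.8), $w=cNv(2^{-k})$. The exceptional probabilities add up to at most
$$
\sum_k4e^{H_k}\big(4e^{-2MH_k}+8n^2e^{-c_1z_k}\big)\le ce^{-M}+c/n.
$$
Outside the exceptional events,
$$
\sup_D|\widetilde S(D)|\le cN\delta+cM\sum_{k=k_0}^{k_1}\Big\{\sqrt{Nv(2^{-k})H_k}+\beta_kH_k\Big\}.
$$
If $\zeta=0$, then $\beta_k\le cm$ and we are done. If $\zeta>0$, the additional contribution is
$$
cp\sum_{k\le k_1}2^{k\zeta}H_k\le cp\,\delta^{1-\gamma/b}\le cN\delta,
$$
because $\delta\ge n^{-b/\gamma}$. ∎

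**Proof of Theorem 2.1:** The function $\psi(u)/u$ is decreasing, and is at most $\sqrt N$ for $u\ge\delta_n$. Hence $\psi(s)\le\Lambda_n(s)\le\sqrt Ns$ for $s\ge\delta_n$. Since $\psi(u)/\sqrt u$ is also decreasing,
$$
\Lambda_n(as)\le3\sqrt a\,\Lambda_n(s)\qquad(a\ge1,\ s>0).\tag{5.11}
$$
Given $s>0$, apply Lemma 5.2 with $\delta=\max(\delta_n,8c_0h^2)$ and with $s'=\min\{1,2\max(s,\delta)\}$ in place of $s$. For $k\le k_1$,
$$
\sqrt{v(2^{-k})H_k}\le c\,\psi(2^{-k})\le c\int_{2^{-k-1}}^{2^{-k}}\min\{\sqrt N,\psi(u)/u\}\,du.
$$
The sum of these terms over $k_0\le k\le k_1$ is at most $c\Lambda_n(2s')\le c\{\Lambda_n(s)+\sqrt N\delta\}$. Also $\delta^{-1}v(\delta)\sum_{k\le k_1}H_k\le c\psi(\delta)^2/\delta\le cN\delta$. So on $\Omega_n$, outside an event of probability $c/M+c/n$,
$$
\sup_{D\in\mathcal C^*,\ Q(D)\le s+2c_0h^2}\sqrt N|\widehat F_n(D|x)-Q(D)|\le cM\{\Lambda_n(s)+\sqrt Nh^2\}.\tag{5.12}
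$$
Take $s=\sigma^2$, and use (5.1) and $P(\Omega_n^c)\le c/N$. ∎

**Proof of Theorem 2.2:** Let $X_t$ be normal with mean $x$ and identity covariance, and let $Y_t$ be uniform on $(0,1)$ and independent of $X_t$. Then (A2) holds. Choose a bounded set $O$ of positive measure on which $K$ is bounded away from 0. Put $O_h=x+hO$ and $p_h=P(X_t\in O_h)\asymp h^d$.

For $k\ge1$, call $B_k=[2^{-k},2^{1-k})$ a *cell*. Write $y\in B_k$ in binary form as $2^{-k}(1+\sum_{j\ge1}2^{-j}e_j(y))$. Put
$$
B_{k,j}^e=\{y\in B_k:e_j(y)=e\},\qquad e\in\{0,1\},\quad j\le n_k:=\lceil\exp(3\cdot2^{k\gamma}+6)\rceil.
$$
Let $\mathcal C$ consist of all unions $\bigcup_kC_k$ in which each $C_k$ is $\emptyset$, $B_k$ or one of the $B_{k,j}^e$. To bracket such a set, keep $C_1,\dots,C_l$ and make all later components empty or all full. This uses at most $2\prod_{k\le l}(2n_k+2)$ sets, and the brackets have size $2^{-l}$. Hence $(R_\gamma)$ holds.

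*Step 1: reduction to three terms.* Put
$$
\Phi(m,s)=\int_0^s\min\{\sqrt N,\sqrt m\,u^{-(1+\gamma)/2}\}\,du,\qquad s_*=\min\{\sigma^2,\max(h^d,\delta_n^0)\},\qquad m_*=\frac{v(s_*)}{s_*}.
$$
The integral of $\min\{\sqrt N,\psi(u)/u\}$ over $(0,s_*)$ equals $\Phi(m_*,s_*)$. Indeed, either $s_*\le h^d$ and $v(u)=m_*u$ there, or $s_*=\delta_n^0$ and both integrands equal $\sqrt N$.

If $s_*<\sigma^2$, then $s_*\ge h^d$. The integral over $(s_*,\sigma^2)$ is then at most $\Phi(1,\sigma^2)+c\sqrt{Lh^d}\,s_*^{-\gamma/2}$, and the last term is at most $c\psi(s_*)\le c\Phi(m_*,s_*)$. Therefore
$$
\Lambda_n(\sigma^2)\le c\{\Phi(1,\sigma^2)+\Phi(m_*,s_*)+\sqrt N\,n^{-b/\gamma}\}.
$$
The second term is needed only if $s_*\le Lh^d$, since otherwise $m_*\le2$. The third is needed only if $\delta_n=n^{-b/\gamma}$. It suffices to attain each term by some process, under these restrictions.

*Step 2: a bound for tied observations.* Let $(m,s)$ be $(1,\sigma^2)$, or $(m_*,s_*)$ with $s_*\le Lh^d$. In both cases $u_m=(m/N)^{1/(1+\gamma)}$ satisfies $u_m\le s$ and $u_m\to0$. Let
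$$
\mathcal K=\{k\ge1:u_m/2<2^{-k}\le s\},\qquad A_k^*=\sqrt m\,2^{-k(1-\gamma)/2}.
$$
Then $\Phi(m,s)\le c\sum_{k\in\mathcal K}A_k^*$. Uniformly in $k\in\mathcal K$, the quantity $N2^{-k}/m$ tends to infinity and is at least $c2^{k\gamma}$.

Define the *weight* of a value $y$ to be the sum of the $\xi_t$ over $t\le n$ with $Y_t=y$. Suppose that the process has the following two properties.

(P1) Some $\sigma$-field $\mathcal G$ determines the $X_t$, the ties among the $Y_t$, and the cell of each $Y_t$. Given $\mathcal G$, the distinct values are independent and uniform on their cells.

(P2) For each $k\in\mathcal K$, with probability at least $0.95$, the cell $B_k$ contains at least $cN2^{-k}/m$ distinct values of weight at least $cm$.

Given $\mathcal G$, the variables
$$
\Sigma_{k,j}=\sum_t\xi_t\{I_{B_{k,j}^1}(Y_t)-I_{B_{k,j}^0}(Y_t)\},\qquad j\le n_k,
$$
are independent. Each is a sum of the weights in $B_k$ with independent random signs.

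On the event in (P2), let $r$ be the number of heavy values in $B_k$, meaning those of weight at least $cm$. Split all values in $B_k$ into $r'=\min(r,\lceil2^{k\gamma}\rceil)$ groups, each with at least $r/(2r')$ heavy values. By the Paley-Zygmund inequality and symmetry, a sum with random signs is at least half its standard deviation with probability at least $3/32>e^{-3}$. So, with conditional probability at least $e^{-3r'}$,
$$
\Sigma_{k,j}\ge cm\sqrt{rr'}\ge c\sqrt NA_k^*.
$$
Since $n_ke^{-3r'}\ge e^3$, we get $P(\max_j|\Sigma_{k,j}|\ge c\sqrt NA_k^*)\ge0.9$. Apply Markov's inequality to the sum of $A_k^*$ over those $k$ for which this event fails. With probability at least $0.8$,
$$
\sum_{k\in\mathcal K}\max_j|\Sigma_{k,j}|\ge c\sqrt N\,\Phi(m,s).
$$
Also $\sum_t\xi_t\le10np$ with probability at least $0.9$.

For each $k\in\mathcal K$ take a maximizing $j$. Let $C$ be the union of the heavier halves, and $C'$ the union of the lighter halves. These sets have the same probability, which is at most $s$. Hence $C,C'\in\mathcal C_\sigma$, and with probability at least $0.7$,
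$$
\nu_n(C|x)-\nu_n(C'|x)\ge c\,\Phi(m,s).\tag{5.13}
$$

Independent observations satisfy (P1). They satisfy (P2) with $m=1$, because the number of $t$ with $(X_t,Y_t)\in O_h\times B_k$ is binomial with mean of order $N2^{-k}$. This settles the first term.

*Step 3: clusters.* Let $(m,s)=(m_*,s_*)$ with $s\le Lh^d$. In this step put $\ell=\lceil L\rceil$ and $\varrho=\min(1,h^d/s)$. Then $\varrho\ell\ge1$ and $m\asymp\varrho\ell$. Let $B$ be the union of the cells with $2^{-k}\le s$. Its length $|B|$ lies in $[s,2s]$.

At each time, independently, draw three independent objects: a *start* with probability $\pi$, a *mark* uniform on $B$, and a coin with success probability $\varrho$. Call $t$ a *copy time* if its coin succeeds and there is a start in $(t-\ell,t]$. Choose $\pi$ so that
$$
P(t\text{ is a copy time})=\varrho\{1-(1-\pi)^\ell\}=p_h|B|/2.
$$
This is possible because $h^ds/\varrho\le(Lh^d)^2=o(n^{-\eta})$, and it gives $\ell\pi\asymp h^ds/\varrho$.

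At a copy time, let $Y_t$ be the mark of the latest start, and draw $X_t$ independently from $f$ conditioned on $O_h$. At other times, draw $(X_t,Y_t)$ independently from the density proportional to $f(u)\{1-\frac12I_{O_h\times B}(u,y)\}$ on $\mathbf R^d\times(0,1)$. The process is stationary and has the required marginal law.

Given the copy times, the $X_t$ are independent. Their densities are at most $ch^{-d}$ at copy times and at most $c$ otherwise. Two given times are both copy times with probability at most $\varrho p_h|B|/2\le ch^{2d}$. Hence (B1) holds with a fixed constant.

We have $\alpha(j)=0$ for $j\ge\ell$. Suppressing all starts at times $\le0$ makes the observations at positive times independent of the past, and changes them with probability at most $\ell\pi$. So for $1\le j<\ell$,
$$
\alpha(j)\le2\ell\pi\le2n^{-\eta}\le2e^{-\eta j^b}.
$$
Thus $(M_b)$ holds with fixed constants.

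Property (P1) holds with $\mathcal G$ generated by the starts, the coins, the $X_t$ and the cells of the $Y_t$. For (P2), take $\lfloor n/(2\ell)\rfloor$ disjoint stretches of length $2\ell$ in $[1,n]$. Call a stretch *good* if it contains exactly one start, this start lies in its first half and has its mark in $B_k$, and at least $\varrho\ell/2$ of the $\ell$ coins from that start on succeed. The condition on the coins has probability at least $1/8$, by the Paley-Zygmund inequality.

The stretches are good independently, each with probability at least $c\ell\pi2^{-k}/|B|\ge ch^d2^{-k}/\varrho$. The number of good stretches is therefore binomial with mean at least $cN2^{-k}/m$, which tends to infinity. Each supplies a distinct value of weight at least $cm$. So (P2) holds, and (5.13) settles the second term.

*Step 4: a binary sequence with long runs.* For integers $i\le j$, let $\Pi(i,j)$ be independent Poisson variables with means $\mu_{j-i}$. Here $\mu_l=\mu_0e^{-l^b}$, and $\mu_0$ is chosen so that $\sum_{l\ge0}(l+1)\mu_l=\log2$. Let $\chi_t=1$ if $\sum_{i\le t\le j}\Pi(i,j)>0$, and $\chi_t=0$ otherwise. This sequence is stationary, $P(\chi_t=1)=1/2$, and
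$$
P(\chi_1=\dots=\chi_n=1)\ge P(\Pi(1,n)>0)\ge ce^{-n^b}.\tag{5.14}
$$
We show that the maximal correlation $\rho(r)$ between $(\chi_t)_{t\le0}$ and $(\chi_t)_{t\ge r}$ is at most $a_1e^{-a_2r^b}$, for suitable $a_1,a_2>0$. We use two facts.

The first is the theorem of Csáki and Fischer (1963); see Bradley (2005, Theorem 5.1). If countably many $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, the maximal correlation between $\bigvee_i\mathcal A_i$ and $\bigvee_i\mathcal B_i$ is the supremum of the maximal correlations between $\mathcal A_i$ and $\mathcal B_i$.

The second is also classical. If $\Pi,\Pi',\Pi''$ are independent Poisson variables with means $\mu,\mu',\mu''$, the maximal correlation between $\Pi+\Pi'$ and $\Pi+\Pi''$ is at most $\mu/\sqrt{\mu'\mu''}$. To see this, recall that the monic Charlier polynomials for mean $\mu$ form a complete orthogonal system, with squared norms $k!\mu^k$ and exponential generating function $(1+z)^\Pi e^{-z\mu}$. The generating function shows that $E(\cdot|\Pi)$ maps the $k$th polynomial of $\Pi+\Pi'$ to the $k$th polynomial of $\Pi$. It therefore multiplies variances by at most $\mu/(\mu+\mu')$. The same holds for $\Pi+\Pi''$. Conditional independence given $\Pi$ and the Cauchy-Schwarz inequality give the assertion.

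Fix $r\ge1$, and put $w_u=1/\{(u+1)(u+2)\}$, so that $\sum_{u\ge0}w_u=1$. For $u,u'\ge0$ let $\Pi_{u,u'}=\Pi(-u,r+u')$. On an enlarged probability space, split
$$
\Pi(-u,0)=\sum_{u'\ge0}\Pi'_{u,u'},\qquad\Pi(r,r+u')=\sum_{u\ge0}\Pi''_{u,u'}
$$
into independent Poisson variables with means $\mu_uw_{u'}$ and $\mu_{u'}w_u$, respectively.

The past $(\chi_t)_{t\le0}$ is a function of the sums $\Pi_{u,u'}+\Pi'_{u,u'}$ and of the $\Pi(i,j)$ with $i\le0$, $j<r$, $j\ne0$. The future $(\chi_t)_{t\ge r}$ is a function of the sums $\Pi_{u,u'}+\Pi''_{u,u'}$ and of the $\Pi(i,j)$ with $i>0$, $i\ne r$, $j\ge r$. These two families of $\Pi(i,j)$ and all the triples $(\Pi_{u,u'},\Pi'_{u,u'},\Pi''_{u,u'})$ are mutually independent.

With $l=u+r+u'$, concavity gives $(u^b+u'^b)/2\le2^{-b}l^b$. The two facts now yield
$$
\rho(r)\le\sup_{u,u'}\frac{\mu_{u+r+u'}}{\sqrt{\mu_u\mu_{u'}w_uw_{u'}}}\le\sup_{l\ge r}\,(l+2)^2e^{-(1-2^{-b})l^b}\le a_1e^{-a_2r^b}.
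$$

*Step 5: the third term.* Take independent copies $\chi^{(1)},\chi^{(2)},\dots$ of this sequence. Independently, take *i.i.d.* covariates $X_t$ and *i.i.d.* integers $\kappa_t$ with $P(\kappa_t=k)=2^{-k}$, $k\ge1$. Put
$$
Y_t=2^{-\kappa_t}\Big(1+\sum_{j\ge1}2^{-j}\chi_t^{(j)}\Big).
$$
This process does not depend on $n$. It has the required marginal law and satisfies (B1). By the Csáki-Fischer theorem, $\alpha(r)\le\rho(r)$, so it satisfies $(M_b)$.

Let $k$ be the least integer with $2^{-k}\le n^{-b/\gamma}$. Then $n_k\ge e^{3n^b}$. By (5.14), with probability tending to 1 there is a $j\le n_k$ with $\chi_t^{(j)}=1$ for all $1\le t\le n$. For this $j$,
$$
\nu_n(B_{k,j}^1|x)-\nu_n(B_{k,j}^0|x)=\sqrt N\,\widehat F_n(B_k|x).
$$
Along any sequence on which $Nn^{-b/\gamma}\to\infty$, Chebyshev's inequality gives $2^k\widehat F_n(B_k|x)\to1$ in probability. Along such a sequence,
$$
P\Big(\sup_{C\in\mathcal C,\ F(C|x)\le n^{-b/\gamma}}|\nu_n(C|x)|\ge\tfrac18\sqrt N\,n^{-b/\gamma}\Big)\to1.\tag{5.15}
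$$
When $\delta_n=n^{-b/\gamma}$, we have $Nn^{-b/\gamma}\ge N^{\gamma/(1+\gamma)}$ and $\sigma^2\ge n^{-b/\gamma}$. So (5.15) settles the third term. ∎

**Proof of Theorem 2.3:** We begin with the finite-dimensional distributions. Let $\phi=\sum_ib_i\{I_{C_i}-Q(C_i)\}$ be a finite linear combination. By (5.1), (5.3) and (5.4), it suffices to find the limit of $N^{-1/2}\sum_t\xi_t\phi(Y_t)$.

Split the sample into big blocks of length $\ell^2$, separated by blocks of length $\ell$, with $\ell$ as in (5.2). By (5.3), the small blocks and the remainder contribute variance $o(N)$. Replacing the big blocks by independent copies changes the characteristic function by at most $cn\alpha(\ell)\to0$. If $W$ is the sum of the $\xi_t$ over a big block, then $W^2\le2\sum_{t\ne t'}\xi_t\xi_{t'}$ on $\{W>2\}$. Hence
$$
EW^2I_{\{W>2\}}\le c\ell^4ph^d=o(\ell^2p),
$$
which gives Lindeberg's condition. By (5.3) and dominated convergence, the variance tends to $\|K\|_\infty^{-2}f(x)\int K^2$ times the variance of $\sum_ib_iI_{C_i}$ under $F(\cdot|x)$. Since $\sum_t\xi_t/N\to f(x)/\|K\|_\infty$ in probability, the limit has the stated covariance.

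For tightness, fix $\epsilon\in(0,1/2)$. Assign to each $C$ its lower set $C^-$ in a finite cover by brackets of size $\epsilon$. Then $Q(C\setminus C^-)\le\epsilon+2c_0h^2\le2\epsilon$ for large $n$, and uniformly in $C$,
$$
\nu_n(C|x)-\nu_n(C^-|x)=\sqrt N\{\widehat F_n(C\setminus C^-|x)-Q(C\setminus C^-)\}+o(1).\tag{5.16}
$$
By the finite partition criterion (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.6), it suffices to show that the supremum of the absolute value of (5.16) tends to 0 in probability as $n\to\infty$ and then $\epsilon\to0$.

In case (i), (2.2) gives $\Lambda_n(\epsilon)\le c\epsilon^{(1-\gamma)/2}+o(1)$. The assertion follows from (5.12).

In case (ii), the integral condition implies $(R_1)$ and
$$
\sum_k\sqrt{2^{-k}H_k}\le\sum_i\sqrt{H(2^{-i})}\sum_{k\ge i}2^{-k/2}<\infty.
$$
In particular $H_k=o(2^k)$. Apply Lemma 5.2 with $\gamma=1$, $s=2\epsilon$ and $\delta=\epsilon N^{-1/2}$. The bandwidth conditions give $\delta\ge\max(n^{-b},8c_0h^2,Lh^d)$ for large $n$. So the lemma applies, and $v(u)\le2u$ for $u\ge\delta$. Its bound, divided by $\sqrt N$, is at most
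$$
cM\Big\{\epsilon+\sum_{k\ge k_0}\sqrt{2^{-k}H_k}+o(1)\Big\}.
$$
This suffices, because $k_0\to\infty$ as $\epsilon\to0$.

For the converse, use the class and marginal law from the proof of Theorem 2.2. Convergence to the bridge would imply asymptotic equicontinuity with respect to $d_F$. Since $\nu_n(\emptyset|x)=0$, the supremum of $|\nu_n|$ over $\mathcal C_\sigma$ would then tend to 0 in probability as $n\to\infty$ and then $\sigma\to0$.

If $\gamma\ge1$, then $\Phi(1,\sigma^2)\ge1$ for fixed $\sigma$ and large $n$. So (5.13) gives a contradiction for independent observations. If $\sqrt Nn^{-b/\gamma}\ge c$ along a subsequence, then $Nn^{-b/\gamma}\to\infty$ along it, and (5.15) gives a contradiction. ∎

**Proof of Theorem 3.1:** The comparison with nearby level sets follows the approach of Polonik (1997). Write $\Gamma=\Gamma_\theta$, $\lambda=\lambda_\theta$ and $\mathbb D=\widehat F_n(\cdot|x)-F(\cdot|x)$.

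By (V), we may assume that the last bound in (5.1) also holds for the sets $C\cap\Gamma$. Then $C\setminus\Gamma$ and $\Gamma\setminus C$ have $Q$-measure at most $d_F(C,\Gamma)+2c_0h^2$. Apply (5.12) with $s=2^jr_n$ and with $2^{j/2}M$ in place of $M$, for $j=0,1,\dots$ until $s\ge1$. Since $r_n^2\ge c\delta_n\ge c/N$, only $O(\log n)$ values of $j$ occur. By (5.11), the resulting bound for $|\mathbb D(C)-\mathbb D(\Gamma)|$ is $cM2^jr_n^2$. Also $\mathbb D(\Gamma)=O_P(N^{-1/2}+h^2)=O_P(r_n)$.

Hence, for a large constant $M$ and all large $n$, the following holds with probability as close to 1 as we wish:
$$
|\mathbb D(\Gamma)|\le Mr_n,\qquad|\mathbb D(C)-\mathbb D(\Gamma)|\le Mr_n\{r_n+d_F(C,\Gamma)\}\quad\text{for all }C\in\mathcal C.\tag{5.17}
$$
We argue on this event, and let $c$ depend on $M$.

For $C$ of finite volume put $\mathcal E(C)=\int_{C\Delta\Gamma}|g-\lambda|$. Then
$$
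\lambda\{\mathrm{Leb}(C)-\mathrm{Leb}(\Gamma)\}=F(C|x)-\theta+\mathcal E(C).\tag{5.18}
$$
By (V), $\mathcal E(C)\ge u\{d_F(C,\Gamma)/\|g\|_\infty-cu\}$ for small $u>0$. Taking $u$ to be a small multiple of $d_F(C,\Gamma)$ gives $\mathcal E(C)\ge c\,d_F(C,\Gamma)^2$. The level sets are nested, so $d_F(\Gamma_{\theta'},\Gamma)=|\theta'-\theta|$ and
$$
\mathcal E(\Gamma_{\theta'})\le|\lambda_{\theta'}-\lambda|\,\mathrm{Leb}(\Gamma_{\theta'}\Delta\Gamma)\le c(\theta'-\theta)^2.
$$

Take $\theta'=\theta-\mathbb D(\Gamma)+M(1+2M)r_n^2$. For large $n$ we have $|\theta'-\theta|\le2Mr_n$, and (5.17) gives $\widehat F_n(\Gamma_{\theta'}|x)\ge\theta$. So $\mathrm{Leb}(\widehat{\mathrm M})\le\mathrm{Leb}(\Gamma_{\theta'})$, and (5.18) gives $R_n\le cr_n^2$.

On the other hand, $F(\widehat{\mathrm M}|x)\ge\theta-\mathbb D(\widehat{\mathrm M})$. By (5.17) and (5.18),
$$
R_n\ge c\,d_F(\widehat{\mathrm M},\Gamma)^2-Mr_n\{r_n+d_F(\widehat{\mathrm M},\Gamma)\}.
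$$
The two bounds imply first $d_F(\widehat{\mathrm M},\Gamma)\le cr_n$, and then $|R_n|\le cr_n^2$. ∎

**Proof of Corollary 3.2:** Here $N\asymp h^{-3-\gamma}$. Since $\gamma<1$, we have $\delta_n^0\le c(L/N)^{1/(1+\gamma)}=o(h^2)$. The condition on $b$ gives $n^{-b/\gamma}=O(h^2)$. As $d\ge2$, (2.2) yields $\Lambda_n(h)\le ch^{(1-\gamma)/2}\asymp\sqrt Nh^2$. Apply Theorem 3.1 with $r_n=h$. ∎
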